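\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}
\usepackage[capitalize]{cleveref}
\setlist{nosep,leftmargin=*}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\epsmin}{\varepsilon_{\min}}
\newcommand{\sigmax}{\sigma_{\max}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{Sharp Prevalence Bounds for Edited Watermarked Text:\\[2pt]
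\large Net Retention, Exact Identification and Optimal Intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A key holder wants to know what share of a corpus came from its watermarked language model, although each document may have been edited. Ye (2026) bounds this share for Gumbel-max and green-list (KGW) watermarks using a retention floor $\epsmin$, a substitution cap $\sigmax$ and an entropy budget $\delta$. That identified set is sharp for a relaxation of the edit model, and for Gumbel-max its hypothesis is verified only when $\sigmax\le\epsmin\delta/(1-\delta)$. We analyse the edit model itself. In both schemes a substitution cancels at most one retention, so the exact power envelope depends on the two edit budgets only through $\kappa=\epsmin-\sigmax$, and a nontrivial upper bound is possible if and only if $\kappa>0$. Over this whole range we determine the sharp identified set when edit rates may vary within a document. For Gumbel-max with one rate per document and no substitutions, identification becomes a moment problem, and the largest possible width at length $n$ is exactly $2/\{1+C_n(\frac{1+\epsmin}{1-\epsmin})\}$, with $C_n$ the Chebyshev polynomial. The length needed for a given width thus falls from order $1/\epsmin$ to $1/\sqrt{\epsmin}$. With substitutions the largest width is asymptotic to $(\sigmax/\epsmin)(1-\kappa)^{n-1}$. Neither formula needs an entropy budget, provided no token is certain. Finally, we give a finite-sample interval and a lower bound on the length of every valid interval. For KGW the two match up to a constant at every corpus size and document length; for Gumbel-max an explicit factor in the corpus size remains.
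\end{abstract}

\section{Introduction}\label{sec:intro}

A provider that watermarks its language model \citep{aaronson2023,kirchenbauer2023} holds a key with which any text can be scored. An audit of a journal or a platform uses these scores collectively, to ask what fraction of the documents originated with the model. Users edit what they generate, each to an unknown extent, so even an infinite corpus need not determine that fraction. The values compatible with the distribution of the scores form the identified set.

\citet{ye2026} makes this set informative by placing budgets on retention, substitution and entropy, and deriving from them a lower bound $h_n(t)$ on the probability that a watermarked document of length $n$ has a $p$-value at most $t$. Let $F_n$ be the distribution function of the $p$-values in the corpus. Theorem~1 of that paper says that if $h_n(t)>t$ on $(0,1)$, the share lies in
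\begin{equation}\label{eq:ye}
\Big[\,1-\essinf_tF_n'(t),\ \ \min\Big\{1,\ \inf_{0<t<1}\frac{F_n(t)-t}{h_n(t)-t}\Big\}\Big].
\end{equation}
The interval is sharp if every $p$-value law above $h_n$ counts as a possible alternative.

This leaves three questions. The envelope treats substitutions conservatively, so it does not tell us how many substitutions an audit can tolerate. Most laws above the envelope cannot be produced by a watermark and an editor, so \eqref{eq:ye} is only an outer bound for the model's own identified set. And there is no lower bound against which to judge a confidence interval. We take up all three, using the full sequence of token scores, which the auditor already computes on the way to a $p$-value.

\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{The exact envelope} (\cref{sec:envelope}). In both schemes the worst editor swaps the two tokens of a two-point next-token distribution, and each swap undoes exactly one retention. The condition for an informative upper end is therefore $\sigmax<\epsmin$, whatever the entropy budget (\cref{prop:envelope}). At $\epsmin=0.3$ and $\delta=0.1$ this raises the limit on Gumbel-max substitutions from $0.033$ to $0.3$.
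\item \textbf{Identification without relaxation} (\cref{sec:sharp,sec:width}). \Cref{thm:variable} gives the sharp set for both schemes when edit rates may change from position to position. It assumes less about the rates than \citet{ye2026} and is always contained in \eqref{eq:ye}. \Cref{thm:moments} narrows it for Gumbel-max with constant rates and no substitutions. \Cref{thm:width} gives the worst-case widths, and shows that in the latter setting \eqref{eq:ye} is too wide by a factor exponential in $n$.
\item \textbf{Intervals and their limits} (\cref{sec:inference}). Counting the documents with a small likelihood ratio bounds the realized share (\cref{thm:upper}). \Cref{thm:lower} limits every other procedure. For KGW they determine the minimax length up to a constant that does not depend on the corpus size, the document length or the edit budgets.
\end{enumerate}

\paragraph{Related work.}
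The closest work is \citet{ye2026}, from which we take the edit model, the law of a substituted Gumbel-max score, the least-favourable distribution for KGW and the sequential coupling. That paper also identifies moments of the retention rate when the watermarked token law is fixed and known; we recover them when it is unknown and adaptive. \citet{han2026} estimate prevalence with a purpose-built watermark and no edits. \citet{li2025a} found the least-favourable distribution for Gumbel-max and used its likelihood ratio as a detection score.

Several papers study the watermarked proportion inside one document. \citet{li2025b} identify it from the lower tail of the scores, an idea we apply to several positions jointly. \citet{chai2026} bound the sample complexity of estimating it. \citet{chen2026} certifies counts of matching tokens and shows that losing tokens can hide winning ones; for two equally likely tokens this is the equality case of our \cref{lem:cancel}.

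The moment problem we meet is familiar from capture--recapture with unequal capture probabilities \citep{chao1987,link2003,mao2008}, and \citet{wu2019} use Chebyshev polynomials under a similar floor to estimate support sizes. \citet{lee2021} estimate the fraction of biased coins in a population when each coin has a fixed bias; a KGW document is a coin whose bias may adapt after every flip. Our interval is a null-proportion estimate in the manner of \citet{storey2002}, and our lower bound uses the two-point method of \citet{lecam1973}.

\section{Setup}\label{sec:setup}

\paragraph{Watermarks and pivots.}
The vocabulary $V$ is finite, with $|V|\ge3$. At each scored position the key assigns fresh scores $(\zeta_v)_{v\in V}$, and the model emits a token $W$ using its next-token distribution (NTP) $P$.
\begin{itemize}
\item \emph{Gumbel-max.} The $\zeta_v$ are independent $U(0,1)$ variables, and $W$ maximizes $\zeta_v^{1/P(v)}$. We read $x^{1/0}$ as $0$.
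\item \emph{KGW.} Here $\zeta_v=\1\{v\in\Gamma\}$ for a uniformly random green list $\Gamma$ of size $\gamma|V|\in\{1,\dots,|V|-1\}$. Token $v$ is emitted with probability proportional to $P(v)e^{b\zeta_v}$, where $b>0$.
\end{itemize}
The pivot $Y_t$ is the score of the token that the document shows at position $t$. Let $F_0$ be the distribution function of $U(0,1)$ or $\mathrm{Bern}(\gamma)$, respectively. As in \citet[Assumptions~1 and~2]{ye2026}, the model is assumed to hold given the number $n$ of scored positions, and a human document has pivot law $Q_0=F_0^{\otimes n}$. All densities are relative to $F_0$ and its powers, and $\E_0$ is expectation under $Q_0$.

\paragraph{Edited documents.}
An \emph{action} $a=(\varepsilon,\sigma,P,K)$ describes one position. After $W$ is emitted from $P$, an independent draw selects one of three outcomes. With probability $\varepsilon$ the token is retained and the pivot is $\zeta_W$. With probability $\sigma$ it is replaced by $W'\sim K(W,\cdot)$, where $K(w,w)=0$, and the pivot is $\zeta_{W'}$; given $W$, the replacement is independent of $\zeta$. Otherwise the position is reset and the pivot is a new draw from $F_0$. Write $F_{1,P}$ and $F_s$ for the distribution functions of $\zeta_W$ and $\zeta_{W'}$. The pivot has distribution function
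\begin{equation}\label{eq:model}
F_a=(1-\varepsilon-\sigma)F_0+\varepsilon F_{1,P}+\sigma F_s,
\end{equation}
and we denote its density by $k_a$.

\begin{definition}[Mechanism classes]\label{def:class}
Fix $\epsmin\in(0,1]$, $\sigmax\in[0,1-\epsmin]$ and $\delta\in(0,\frac12]$. An action is admissible if $\varepsilon\ge\epsmin$, $\sigma\le\sigmax$ and $\max_vP(v)\le1-\delta$. A mechanism selects an admissible action before each key draw, as a measurable function of private randomness and the earlier tokens, edits and pivots. The \emph{variable-rate class} $\cB$ consists of the pivot laws of all mechanisms. The \emph{constant-rate class} $\cA\subset\cB$ comes from the mechanisms that draw $(\varepsilon,\sigma)$ once, before the first position.
\end{definition}

The class $\cA$ is that of \citet[Definition~1]{ye2026}, with mixtures over documents included. Both classes are convex, since an initial coin toss can choose between two mechanisms. We call $\kappa=\epsmin-\sigmax$ the \emph{net retention}.

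\paragraph{Known facts.}
Let $P^*=(1-\delta,\delta,0,\dots,0)$ and $F^*=F_{1,P^*}$. We use the following results, stated in \citet[Lemmas~1, 2 and~4]{ye2026} and the proofs there. The Gumbel-max part of (F1) is due to \citet{li2025a}.
\begin{enumerate}[label=(F\arabic*)]
\item In both schemes, $F_{1,P}\le F^*\le F_0$ whenever $\max_vP(v)\le1-\delta$.
\item For Gumbel-max, $W\sim P$. Given $W=w$, the score $\zeta_w$ has distribution function $x^{1/P(w)}$, and the score of $v\ne w$ has distribution function $x+\frac{P(v)}{1-P(v)}(x-x^{1/P(v)})$.
\item For KGW, $\Pr(W\in\Gamma)=\gamma+\E\,\psi(P(\Gamma))$, where $\psi(s)=(e^b-1)s(1-s)/\{1+(e^b-1)s\}$ is strictly concave.
\end{enumerate}
Put $\Delta=\E\,\psi(P^*(\Gamma))>0$. By Jensen's inequality the green excess $\E\,\psi(P(\Gamma))$ is at most $\psi(\gamma)$, with equality for the uniform NTP. Since $|V|\ge3$, the mass $P^*(\Gamma)$ is not constant, so $\Delta<\psi(\gamma)$. Write $1+g$ for the density of $F^*$. \Cref{tab:constants} lists this increasing function and the constants used below.

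\begin{table}[ht]
\centering
\caption{Constants for $\kappa>0$. The interval $[\theta_-,\theta_+]$ is the range of $1-k_a(0)$. The number $r_\cC\in[0,1)$ measures the room that class $\cC$ leaves above its weakest signal.}
\label{tab:constants}
\begin{tabular}{lccccc}
\toprule
& $g(y)$ & $\theta_-$ & $\theta_+$ & $r_\cA$ & $r_\cB$\\
\midrule
Gumbel-max & $y^{\delta/(1-\delta)}+y^{(1-\delta)/\delta}-1$ & $\kappa$ & $1$ & $\sigmax/\epsmin$ & $1-\theta_-/\theta_+$\\[3pt]
KGW & $\dfrac{\Delta(y-\gamma)}{\gamma(1-\gamma)}$ & $\dfrac{\kappa\Delta}{1-\gamma}$ & $\dfrac{\psi(\gamma)}{1-\gamma}$ & $1-\dfrac{\Delta}{\psi(\gamma)}$ & $1-\theta_-/\theta_+$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Targets.}
Let $M$ be the pivot law of a random document. For $\cC\in\{\cA,\cB\}$, the identified set for the prevalence and its worst-case width are
\[
I_\cC(M)=\{\pi\in[0,1]:M=(1-\pi)Q_0+\pi Q\text{ for some }Q\in\cC\},\qquad
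\omega_n(\cC)=\sup_M\operatorname{diam}I_\cC(M).
\]
For a fixed corpus of $N$ documents we also consider the realized share $\rho$ of watermarked ones.

\section{Identification}\label{sec:identification}

Proofs not given in the text are in \cref{app:proofs}.

\subsection{A least-favourable editor and the exact envelope}\label{sec:envelope}

The envelope in \eqref{eq:ye} charges every substitution as if it inserted a losing token of probability $1-\delta$. But such a token seldom loses, and an editor can insert it only when it has lost. Accounting for this gives the exact cost of a substitution.

\begin{lemma}[Cancellation]\label{lem:cancel}
In both schemes, for every NTP that is not a point mass and every replacement rule,
\[
F_{1,P}\ \le\ F_s\ \le\ 2F_0-F_{1,P}.
\]
The second inequality is an equality if $P$ has two support points and $K$ swaps them. For Gumbel-max, with $\xi_v=\Pr(W'=v)/\{1-P(v)\}\in[0,1]$,
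\begin{equation}\label{eq:gumbel}
F_a(x)=x-\sum_vP(v)\,(\varepsilon-\sigma\xi_v)\,\big(x-x^{1/P(v)}\big).
\end{equation}
\end{lemma}

\begin{proposition}[Exact envelope]\label{prop:envelope}
The following holds for both schemes.
\begin{enumerate}[label=(\roman*)]
\item If $\kappa\le0$, then $Q_0\in\cA$, and every nonempty $I_\cA(M)$ or $I_\cB(M)$ contains $1$.
\item If $\kappa>0$, let $\bar Q$ be the law of $n$ independent pivots with density $1+\kappa g$. Then $\bar Q\in\cA$, and $\E_Q\phi\ge\E_{\bar Q}\phi$ for every $Q\in\cB$ and every bounded, measurable, coordinatewise nondecreasing $\phi$. Every admissible action has $1-k_a(0)\in[\theta_-,\theta_+]$, and both ends are attained.
\end{enumerate}
\end{proposition}

\begin{proof}
By \eqref{eq:model} and \cref{lem:cancel},
\begin{equation}\label{eq:net}
F_a\le F_0-(\varepsilon-\sigma)(F_0-F_{1,P}),
\end{equation}
with equality for $P^*$ and the swap. In (i), the rates $\varepsilon=\sigma=\epsmin$ are admissible and then give $F_a=F_0$. So $Q_0\in\cA$, and by convexity $M$ itself belongs to the class.

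In (ii), (F1) and \eqref{eq:net} give $F_a\le(1-\kappa)F_0+\kappa F^*$, with equality at $(\epsmin,\sigmax,P^*,\text{swap})$. Repeating this action produces $\bar Q$. The inequality survives averaging, so it holds for the law of $Y_t$ given the earlier pivots. As in \citet[Lemma~3]{ye2026}, generate both sequences by conditional quantile transforms of the same independent uniforms. The sequence with law $Q$ is then at least as large in every coordinate.

For Gumbel-max, \eqref{eq:gumbel} gives
\begin{equation}\label{eq:theta}
1-k_a(0)=\sum_vP(v)(\varepsilon-\sigma\xi_v)\in[\varepsilon-\sigma,\varepsilon].
\end{equation}
For KGW, $(1-\gamma)\{1-k_a(0)\}$ is the green excess of the action. It is at least $\kappa\Delta$ by \eqref{eq:net}, and at most $\psi(\gamma)$ because $F_s\ge F_{1,P}$. The action that produces $\bar Q$ attains $\theta_-$. Taking $\varepsilon=1$ and the uniform NTP attains $\theta_+$.
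\end{proof}

Thus the best possible $h_n$ is the substitution-free envelope of \citet{ye2026} evaluated at retention $\kappa$, and with it \eqref{eq:ye} is valid for all $\sigmax<\epsmin$. The new range is relevant in practice. At $\epsmin=0.3$ and $\delta=0.2$, the earlier conditions were $\sigmax\le0.075$ for Gumbel-max and $\sigmax<0.129$ for KGW ($\gamma=0.5$, $b=2$, large vocabulary), while the substitution experiments in that paper have mean rates of $0.10$ to $0.12$. At $\sigmax=0.1$ the guaranteed green excess rises from $0.010$ to $0.031$. From now on we assume $\kappa>0$.

\begin{remark}[Edits that depend on the token]\label{rem:token}
The comparison $\E_Q\phi\ge\E_{\bar Q}\phi$ still holds if the rates depend on the emitted token $w$, provided $\varepsilon_w\ge\epsmin$ and $\sigma_w\le\sigmax$ for every $w$ (\cref{app:proofs}).
\end{remark}

\subsection{Sharp identified sets}\label{sec:sharp}

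A candidate prevalence is feasible when the law left after removing its human part behaves admissibly after every prefix. To express this, let
\[
\cG=\Big\{\int(k_a-1)\,d\nu(a):\ \nu\text{ a probability measure on the admissible actions}\Big\}.
\]
Let $f_t$ be the density of $(Y_1,\dots,Y_t)$ under $M$, with $f_0=1$. For a prefix $y$ of length $t-1$, define
\[
S_t(y)=\{s\ge0:\ f_t(y,\cdot)-f_{t-1}(y)\in s\,\cG\},\qquad d_t(y)=f_{t-1}(y)-f_t(y,0).
\]
For Gumbel-max, $f_t(y,0)$ refers to the continuous version of $f_t(y,\cdot)$, which exists for almost every $y$.

\begin{theorem}[Identified set, variable rates]\label{thm:variable}
Let $\kappa>0$ and $M=(1-\pi)Q_0+\pi Q$ with $Q\in\cB$. In both schemes $S_t(y)$ is a compact interval $[s_t^-(y),s_t^+(y)]$ for almost every $y$, and $I_\cB(M)=[\pi_L,\pi_U]$ with
\begin{align*}
\pi_L&=\max_{t\le n}\ \esssup_y\ \{1-f_{t-1}(y)+s_t^-(y)\},\\
\pi_U&=\min\Big\{1,\ \min_{t\le n}\ \essinf_y\ \{1-f_{t-1}(y)+s_t^+(y)\}\Big\}.
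\end{align*}
Moreover $[s_t^-,s_t^+]\subset[d_t/\theta_+,\ d_t/\theta_-]$, with equality for KGW and for Gumbel-max with $\sigmax=0$.
\end{theorem}

By \cref{prop:envelope}, the $p$-value law of every $Q\in\cB$ lies above the envelope. Hence $I_\cA(M)\subset I_\cB(M)$ and both lie in \eqref{eq:ye}. The lower end $\pi_L$ also uses the ceiling $\theta_+<1$ on the KGW signal, an improvement that \citet[Appendix~B]{ye2026} suggested and left open.

A rate shared by all positions carries further information, because it correlates their pivots. For Gumbel-max without substitutions, only reset positions contribute to the density at $0$. These correlations can therefore be read off without knowing any NTP. Define
\[
(\varphi_-(x),\varphi_+(x))=
\begin{cases}
\big(1,\ (1-x)(1-x/\epsmin)\big),&n\text{ even},\\
\big(1-x,\ 1-x/\epsmin\big),&n\text{ odd}.
\end{cases}
\]
We say that a constant-rate mechanism has \emph{rate-independent NTPs} if it selects them from the earlier tokens, edits and pivots and from randomness independent of $\varepsilon$. This holds, for example, when the retention rate is drawn independently of the generation process.

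\begin{theorem}[Identified set, constant rates]\label{thm:moments}
Consider Gumbel-max with $\sigmax=0$ and $\epsmin<1$. Let $M=(1-\pi)Q_0+\pi Q$, where $Q\in\cA$ comes from a mechanism with $\varepsilon\sim\Lambda$. For $k\le n$,
\begin{equation}\label{eq:corner}
\lim_{x\downarrow0}x^{-k}M(Y_1\le x,\dots,Y_k\le x)=1-\pi+\pi\int(1-\varepsilon)^k\,d\Lambda,
\end{equation}
so $M$ determines $m_k=\pi\int\varepsilon^k\,d\Lambda$ for $1\le k\le n$. Put $\ell(\sum_{k=1}^nc_kx^k)=\sum_{k=1}^nc_km_k$ and
\[
\pi_-=\sup_p\ \ell(1-\varphi_-p^2),\qquad \pi_+=\inf_p\ \ell(1-\varphi_+p^2),
\]
where $p$ ranges over real polynomials with $p(0)=1$ for which the argument has degree at most $n$. Then
\[
I_\cA(M)\subset[\pi_-,\ \min\{1,\pi_+\}],
\]
with equality if the mechanism has rate-independent NTPs. If $\Lambda$ is supported on $j$ points and $n\ge2j+1$, then $I_\cA(M)=\{\pi\}$, whatever the NTPs.
\end{theorem}

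Each endpoint is the optimum of a quadratic function of the coefficients of $p$. For $n=2$ and $\pi>0$ they are $\pi_-=m_1^2/m_2$ and $\pi_+=\{(1+\epsmin)m_1-m_2\}/\epsmin$. If all users share one unknown retention rate, three positions identify the prevalence. By contrast, $\bar Q$ has density at least $(1-\epsmin)^n$, and so does its $p$-value. At $Q=\bar Q$ the interval \eqref{eq:ye} therefore has width at least $\pi(1-\epsmin)^n$ for every $n$.

\subsection{How wide the identified set can be}\label{sec:width}

Let $C_n$ be the Chebyshev polynomial of the first kind, so that $C_n(\cos z)=\cos nz$.

\begin{theorem}[Worst-case width]\label{thm:width}
Let $\kappa>0$ and $n\ge1$.
\begin{enumerate}[label=(\roman*)]
\item In both schemes, $\ r_\cA(1-\theta_-)^{n-1}\le\omega_n(\cA)\le\omega_n(\cB)=r_\cB(1-\theta_-)^{n-1}$.
\item For Gumbel-max,
\[
\frac{\sigmax}{\epsmin}(1-\kappa)^{n-1}\ \le\ \omega_n(\cA)\ \le\ \frac{\sigmax+1/n}{\epsmin}(1-\kappa)^{n-1}.
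\]
\item For Gumbel-max with $\sigmax=0$ and $\epsmin<1$,
\[
\omega_n(\cA)=\frac{2}{1+C_n\big(\frac{1+\epsmin}{1-\epsmin}\big)}.
\]
\end{enumerate}
\end{theorem}

The width in (iii) is asymptotic to $4\{(1-\sqrt{\epsmin})/(1+\sqrt{\epsmin})\}^n$. At $\epsmin=0.3$ and $n=10$ it is about $1.8\times10^{-5}$, whereas \eqref{eq:ye} can have width $0.7^{10}\approx0.028$. Part (ii) shows that any fixed positive substitution budget brings the exponential rate back to $(1-\kappa)^n$. The reason is that an editor can then vary the effective retention within a document through the choice of replacements.

\begin{remark}[The entropy budget]\label{rem:entropy}
For Gumbel-max, $\delta$ does not appear in \cref{thm:width}. That theorem and the conclusions of \cref{thm:moments} about $I_\cA(M)$ remain true if the cap $1-\delta$ is replaced by $\max_vP(v)<1$. The upper bounds use only this weaker condition, through \cref{lem:tail}, and the lower bounds persist in a larger class. \citet{ye2026} reports that real text violates every useful cap, whereas a softmax output is never a point mass.
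\end{remark}

\section{Bounds on the realized share}\label{sec:inference}

The widths above are reached by looking at very rare documents, which a finite corpus will not contain. What $N$ documents can achieve is governed by the lower tail of the least-favourable likelihood ratio. Define
\[
L_t=\prod_{j\le t}\{1+\kappa g(Y_j)\},\qquad L=L_n,\qquad H(u)=Q_0(L\le u).
\]
For KGW, $H(u)$ is a binomial tail probability.

\subsection{An interval from the likelihood ratio}

Fix $u\in(0,1)$ with $H(u)>0$, and let $N_u$ count the documents with $L\le u$. Set
\[
\hat\rho=1-\frac{N_u}{NH(u)},\qquad \beta=\E_0[L\mid L\le u]\le u,\qquad
\eta=\frac{\log(2/\alpha)}{NH(u)},\qquad z=\sqrt{2\eta}+\tfrac23\eta .
\]

\begin{theorem}[Confidence interval]\label{thm:upper}
Suppose that, given all labels and the pivots of earlier documents, each human document has law $Q_0$ and each watermarked document has a law in $\cB$. With probability at least $1-\alpha$,
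\[
\hat\rho-z\ \le\ \rho\ \le\ \min\Big\{1,\frac{\hat\rho+z}{1-\beta}\Big\}.
\]
Under i.i.d.\ sampling from $(1-\pi)Q_0+\pi Q$ with $Q\in\cB$, the same holds for $\pi$. If $Nu^2H(u)\ge\log(2/\alpha)$, the interval has length at most $6u$.
\end{theorem}

\begin{proof}
The function $\1\{L\le u\}$ is nonincreasing in each pivot. Its conditional mean is $H(u)$ for a human document and, by \cref{prop:envelope}, lies in $[0,\beta H(u)]$ for a watermarked one. The sum $\mu$ of the conditional means thus satisfies
\[
1-\rho\ \le\ \mu/\{NH(u)\}\ \le\ 1-\rho(1-\beta),
\]
and the conditional variances sum to at most $NH(u)$. The martingale Bernstein inequality of \citet{freedman1975}, for increments bounded by $1$, gives
\[
\Pr(|N_u-\mu|\ge x)\le2\exp\big[-x^2/\{2NH(u)+2x/3\}\big].
\]
This is at most $\alpha$ for $x=NH(u)z$. Outside that event $\rho(1-\beta)-z\le\hat\rho\le\rho+z$, as claimed. Under i.i.d.\ sampling the argument applies with $\pi$ in place of $\rho$ and no conditioning on labels. The upper end $U\le1$ satisfies $U\le\hat\rho+z+\beta U$, so the length is at most $2z+u$. If $\eta\le u^2$, this is at most $(2\sqrt2+\frac43+1)u<6u$.
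\end{proof}

\subsection{A lower bound for every interval}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $\cC\in\{\cA,\cB\}$, $\alpha\le0.1$ and $u\in(0,1]$. Put $\Xi=1$ for KGW and $\Xi=\min\{2/u,\ \E_0L^2\}$ for Gumbel-max, and suppose that
\[
Nu^2H(u)\,\Xi\le\log(2/\alpha).
\]
Consider any interval, computed from the pivots of $N$ i.i.d.\ documents, that covers $\pi$ with probability at least $1-\alpha$ for all $\pi\in[0,1]$ and $Q\in\cC$. For some such $(\pi,Q)$, its expected length is at least $r_\cC u/18$.
\end{theorem}

\begin{corollary}[Minimax length for KGW]\label{cor:minimax}
Let $\alpha\le0.1$ and $\tau=\min\big\{1,\inf\{u>0:Nu^2H(u)\ge\log(2/\alpha)\}\big\}$. For KGW and all $N,n\ge1$, the minimax expected length of a level $1-\alpha$ interval for $\pi$ over $\cC$ lies between $r_\cC\tau/18$ and $6\tau$.
\end{corollary}

\begin{proof}
If $\tau<1$, then \cref{thm:upper} applies at $u=\tau$ because $H$ is right-continuous. If $\tau=1$, report $[0,1]$. \Cref{thm:lower} applies at every $u<\tau$.
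\end{proof}

For KGW, $r_\cB\ge r_\cA=1-\Delta/\psi(\gamma)$, which is about $0.6$ at $\gamma=0.5$, $b=2$ and $\delta=0.2$ for a large vocabulary. For Gumbel-max the two theorems differ by the further factor $\Xi$ in the corpus size. At $\kappa=0.3$ and $\delta=0.2$, its bound $\E_0L^2$ is about $2$ for $n=50$ and $17$ for $n=200$.

The rate $\tau$ connects identification with sampling error. For fixed $n$ it decreases to $\essinf L=(1-\theta_-)^n$ as $N\to\infty$. Now fix the budgets and $\alpha$, let $n/\log N\to c\in(0,\infty)$, and put $D=-\E_0\log\{1+\kappa g(Y_1)\}$. By the law of large numbers, for every $A>0$, $H(AN^{-1/2})$ tends to $1$ if $c>1/(2D)$ and to $0$ if $c<1/(2D)$. So length $O(N^{-1/2})$ is achievable in both schemes above this threshold, and for KGW it is impossible below it.

\section{Discussion}\label{sec:discussion}

Net retention decides whether an audit can bound the share from above. When it is positive, the identified set shrinks exponentially with document length, and for long documents the practical obstacle is the size of the corpus. For Gumbel-max the entropy budget affects how many documents are needed, but not the worst-case width with unlimited data.

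\paragraph{Using the results.}
An auditor who already runs the procedures of \citet{ye2026}, including the calibrated null and the confidence sequences, can keep them and use the substitution-free envelope at retention $\kappa$. \Cref{thm:upper} supplies a statistic and a threshold, $u=\tau$, that are fixed before the corpus is scored. It also covers the token-dependent editors of \cref{rem:token}. Several lengths can be handled by a union bound.

\paragraph{Limitations.}
For $\cA$, the set $I_\cA(M)$ is determined only in the cases stated in \cref{thm:moments}; elsewhere we give outer bounds and worst-case widths. For Gumbel-max with substitutions, the endpoints $s_t^\pm$ solve a convex problem at a single position, and we have no closed form for them. We do not know whether the factor $\Xi$ can be removed, and \cref{thm:lower} says nothing for constant-rate Gumbel-max with $\sigmax=0$, where $r_\cA=0$.

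The mechanisms that prove sharpness in \cref{thm:variable}, and the lower bounds in \cref{thm:width}(i) and \cref{thm:lower}, react to earlier pivots. The model permits this, but excluding it might allow narrower bounds. The extremal laws in \cref{thm:width}(ii) and (iii) need no access to the key. Throughout we assume the exact null and the length-conditional model, and we use only pivots. Paraphrasing is not covered. We ran no experiments; the numbers above are evaluations of formulas or are quoted from \citet{ye2026}.

\appendix
\section{Proofs}\label{app:proofs}

\paragraph{Proof of \cref{lem:cancel}.}
\emph{Gumbel-max.} The event $W'=v$ requires $W\ne v$, so $\xi_v\le1$. By (F2), the law of $\zeta_v$ given $W=w$ is the same for every $w\ne v$. Hence
\[
F_s(x)-x=\sum_v\xi_vP(v)\big(x-x^{1/P(v)}\big),\qquad
x-F_{1,P}(x)=\sum_vP(v)\big(x-x^{1/P(v)}\big).
\]
All terms are nonnegative, which gives both inequalities. Inserting these identities in \eqref{eq:model} gives \eqref{eq:gumbel}.

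\emph{KGW.} Let $A_{wv}=\Pr(W=w,\ v\in\Gamma)$. For $v\ne v'$, pair each list $\Gamma$ that contains $v$ but not $v'$ with the equally likely list $\Gamma'$ in which $v'$ replaces $v$. Then $A_{wv}-A_{wv'}$ is the sum over these pairs of $\Pr(\Gamma)\{\Pr(W=w\mid\Gamma)-\Pr(W=w\mid\Gamma')\}$.

If $v=w$, passing to $\Gamma'$ does not raise the weight of $w$ or lower any other weight. If $w\notin\{v,v'\}$ and $P(v)\ge P(v')$, it keeps the weight of $w$ and does not raise the total weight. Therefore
\begin{equation}\label{eq:exchange}
A_{ww}\ge A_{wv'}\ \text{ for all }v',\qquad
A_{wv}\le A_{wv'}\ \text{ if }w\notin\{v,v'\}\text{ and }P(v)\ge P(v').
\end{equation}
Since $\Pr(W'\in\Gamma)=\sum_{w,v}K(w,v)A_{wv}$, the first inequality gives $\Pr(W'\in\Gamma)\le\Pr(W\in\Gamma)$, that is, $F_{1,P}\le F_s$. Now number the tokens so that $P(1)\ge P(2)\ge\cdots$. By \eqref{eq:exchange},
\[
\Pr(W\in\Gamma)\ge A_{11}+\sum_{w\ne1}A_{w2},\qquad
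\Pr(W'\in\Gamma)\ge A_{12}+\sum_{w\ne1}A_{w1}.
\]
The right sides add to $\Pr(1\in\Gamma)+\Pr(2\in\Gamma)=2\gamma$. This is $F_{1,P}+F_s\le2F_0$.

\emph{Equality.} For a swap on the support $\{1,2\}$, the pair $(\zeta_W,\zeta_{W'})$ is a permutation of $(\zeta_1,\zeta_2)$. So $F_{1,P}+F_s=2F_0$ in either scheme. \qed

\paragraph{Proof of \cref{rem:token}.}
For Gumbel-max, (F2) shows that given $W=w$ a retained pivot is stochastically at least null and a substituted pivot is stochastically at most null. For KGW, first change $K$ to choose a minimizer of $A_{wv}$ over $v\ne w$, which cannot raise the green probability. The average of $A_{wv}$ over $v\in V$ is $\gamma\Pr(W=w)$, so \eqref{eq:exchange} gives $A_{ww}\ge\gamma\Pr(W=w)\ge\min_{v\ne w}A_{wv}$. This is the same conditional ordering. In both schemes, moving each $(\varepsilon_w,\sigma_w)$ to $(\epsmin,\sigmax)$ can then only raise the distribution function of the pivot. The result is an admissible action, and the coupling in \cref{prop:envelope} applies. \qed

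\paragraph{Proof of \cref{thm:variable}.}
\emph{The set $\cG$.} The admissible actions form a compact set. For Gumbel-max, differentiating \eqref{eq:gumbel} gives
\[
k_a(x)=1-\sum_vP(v)(\varepsilon-\sigma\xi_v)+\sum_{v:P(v)>0}(\varepsilon-\sigma\xi_v)\,x^{1/P(v)-1}.
\]
This is bounded by $1+|V|$, continuous in $x\in[0,1]$, and continuous in $a$ for each $x<1$. In particular, mixtures of the $k_a$ are continuous in $x$. For KGW, $k_a$ is also bounded and continuous in $a$. By dominated convergence, $\nu\mapsto\int(k_a-1)\,d\nu$ is continuous from the weak topology to $L^1(F_0)$. Hence $\cG$ is compact and convex. It excludes $0$, because each member takes a value in $[-\theta_+,-\theta_-]$ at $x=0$.

A continuous surjection between compact metric spaces has a Borel right inverse \citep[Theorem~I.4.2]{parthasarathy1967}. We can therefore choose a mixing measure $\nu$ for each member of $\cG$ in a measurable way.

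\emph{Membership in $\cB$.} Functions $q_0=1,q_1,\dots,q_n$ are the prefix densities of a law in $\cB$ if and only if, for every $t$ and almost every $y$,
\begin{equation}\label{eq:member}
q_{t-1}(y)\ge0\quad\text{and}\quad q_t(y,\cdot)-q_{t-1}(y)\in q_{t-1}(y)\,\cG .
\end{equation}
For necessity, where $q_{t-1}(y)>0$ the conditional density of $Y_t$ is the mixture of $k_a$ under the conditional law of the action. Where $q_{t-1}(y)=0$, also $q_t(y,\cdot)=0$. For sufficiency, after a prefix $y$ with $q_{t-1}(y)>0$, draw the action from the measure chosen for $q_t(y,\cdot)/q_{t-1}(y)-1$. Use any fixed admissible action after the remaining prefixes. By induction this mechanism has prefix densities $q_t$.

\emph{The intervals.} Applying \eqref{eq:member} to $Q$ shows that $\pi q_{t-1}(y)\in S_t(y)$, so $S_t(y)$ is nonempty almost everywhere. It is convex because $\cG$ is. It is closed and bounded because $\cG$ is compact and excludes $0$. The same two properties make its endpoints semicontinuous functions of $f_t(y,\cdot)-f_{t-1}(y)\in L^1(F_0)$, hence measurable in $y$.

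\emph{The identified set.} For $\pi'\in(0,1]$, the only candidate alternative has $q_t=(f_t-1+\pi')/\pi'$. After multiplication by $\pi'$, condition \eqref{eq:member} reads
\[
s_t^-(y)\le f_{t-1}(y)-1+\pi'\le s_t^+(y)\quad\text{for every $t$ and almost every $y$},
\]
which is $\pi'\in[\pi_L,\pi_U]$. For $\pi'=0$, induction from $f_0=1$ shows that this display holds exactly when $f_t\equiv1$ for all $t$. That means $M=Q_0$, or $0\in I_\cB(M)$.

\emph{The explicit form.} If $s\in S_t(y)$, evaluation at $0$ gives $s\theta_-\le d_t(y)\le s\theta_+$. For KGW a mean-zero function on $\{0,1\}$ is determined by its value at $0$, and members of $\cG$ take every value in $[-\theta_+,-\theta_-]$ there. So the condition is also sufficient.

For Gumbel-max with $\sigmax=0$, the members of $\cG$ are exactly the functions $\theta\tilde g$, where $\theta\in[\epsmin,1]$ and $1+\tilde g$ is a mixture of the densities of $F_{1,P}$ over admissible $P$. Each such $\tilde g$ has $\tilde g(0)=-1$. Thus $f_t(y,\cdot)-f_{t-1}(y)=d_t(y)\tilde g$ for some $\tilde g$, and this lies in $s\cG$ for every $s\in[d_t(y),d_t(y)/\epsmin]$. \qed

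\medskip
The next lemma isolates the lower tail of the pivots. For $x_1,\dots,x_n\in(0,1)$, put $\phi_t=\1\{Y_t\le x_t\}/F_0(x_t)$ and $\Pi_k=\prod_{t\le k}\phi_t$, with $\Pi_0=1$. Let $\cH_{t-1}$ be the full history before the key draw at position $t$, including the action $a_t$, and let $\theta_t=1-k_{a_t}(0)$.

\begin{lemma}[Lower-tail products]\label{lem:tail}
We have $\E[\phi_t\mid\cH_{t-1}]=1-\theta_t+e_t$ with $0\le e_t\le\theta_t$. Put $\mathcal E=\sum_{t\le n}\Pi_{t-1}e_t$. Given finitely many mechanisms whose NTPs are never point masses, the $x_t$ can be chosen to make $\E\mathcal E$ arbitrarily small for all of them. If $\underline\theta\le\theta_t\le\overline\theta$ for all $t$, where $\underline\theta,\overline\theta\in[0,1]$ are $\cH_0$-measurable, then
\begin{equation}\label{eq:tail}
(1-\overline\theta)^k\le\E[\Pi_k\mid\cH_0]\le(1-\underline\theta)^k+\E[\mathcal E\mid\cH_0],\qquad k\le n.
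\end{equation}
\end{lemma}

\begin{proof}
For KGW, $e_t=0$. For Gumbel-max, \eqref{eq:gumbel} and \eqref{eq:theta} give
\[
e_t=\sum_vP_t(v)(\varepsilon_t-\sigma_t\xi_{t,v})\,x_t^{1/P_t(v)-1}\in\big[0,\ \theta_t\,x_t^{1/\max_vP_t(v)-1}\big].
\]
Choose $x_1,x_2,\dots$ in turn. Once $x_1,\dots,x_{t-1}$ are fixed, $\Pi_{t-1}$ is bounded, so $\E[\Pi_{t-1}e_t]\to0$ as $x_t\to0$ by dominated convergence. Finally, \eqref{eq:tail} follows by induction from $\E[\Pi_t\mid\cH_{t-1}]=\Pi_{t-1}(1-\theta_t)+\Pi_{t-1}e_t$.
\end{proof}

\paragraph{Proof of \cref{thm:moments}.}
\emph{Moments.} By \eqref{eq:theta}, $\theta_t=\varepsilon$ at every position. So \eqref{eq:tail} places $\E_M\Pi_k$ within $\E\mathcal E$ of
\[
1-\pi+\pi\int(1-\varepsilon)^k\,d\Lambda=1+\sum_{i=1}^k\binom ki(-1)^im_i .
\]
Applying \cref{lem:tail} to two decompositions of $M$ at once shows that they have the same $m_1,\dots,m_n$. Under the cap, take every $x_t=x$. Then $\E\Pi_{t-1}\le1$ gives $\E\mathcal E\le nx^{\delta/(1-\delta)}$, which proves \eqref{eq:corner}.

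\emph{Validity.} Let $\pi'\in I_\cA(M)$, with retention law $\Lambda'$. For each allowed $p$,
\[
\ell(1-\varphi_\pm p^2)=\pi'-\pi'\int\varphi_\pm p^2\,d\Lambda'.
\]
Since $\varphi_-\ge0\ge\varphi_+$ on $[\epsmin,1]$, we get $\pi_-\le\pi'\le\pi_+$. If $\Lambda$ has $j$ support points, apply this to the first $2j+1$ positions, with $p$ of degree $j$ vanishing on the support. Both values $\ell(1-\varphi_\pm p^2)$ equal $\pi$, so $\pi'=\pi$.

\emph{Sharpness.} We use the truncated Hausdorff moment theorem \citep[Theorems~10.1 and~10.2]{schmudgen2017}. A linear functional on polynomials of degree at most $n$ is integration against a nonnegative measure on $[\epsmin,1]$ if and only if it is nonnegative on every $\varphi p^2$ of degree at most $n$. Here $\varphi\in\{1,(1-x)(x-\epsmin)\}$ for even $n$, and $\varphi\in\{1-x,x-\epsmin\}$ for odd $n$. These weights are $\varphi_-$ and $-\epsmin\varphi_+$.

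Take $\pi'\in[\pi_-,\min\{1,\pi_+\}]$ and extend $\ell$ linearly by $\ell(1)=\pi'$. The definitions of $\pi_\pm$ give $\ell(\varphi_-p^2)\ge0\ge\ell(\varphi_+p^2)$ when $p(0)=1$. Scaling and continuity extend this to all $p$ of the allowed degrees. Hence some measure $\nu$ on $[\epsmin,1]$ has mass $\pi'$ and moments $m_1,\dots,m_n$. If $\pi'=0$, then $m_1=0$ and $\pi=0=\pi'$. Otherwise let $\Lambda'=\nu/\pi'$.

Let $R\subset\{1,\dots,n\}$ be the set of retained positions. With rate-independent NTPs, the pivot law $Q^R$ given $(\varepsilon,R)$ does not depend on $\varepsilon$, and $Q^\emptyset=Q_0$. Thus
\[
M=Q_0+\sum_{R\ne\emptyset}\Big\{\pi\int\varepsilon^{|R|}(1-\varepsilon)^{n-|R|}\,d\Lambda\Big\}(Q^R-Q_0).
\]
The coefficients depend only on $m_1,\dots,m_n$. Keeping the NTP rule and replacing $(\pi,\Lambda)$ by $(\pi',\Lambda')$ therefore reproduces $M$. \qed

\medskip
Both remaining lower bounds strengthen the least-favourable signal after selected prefixes.

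\begin{lemma}[Adjustable signal]\label{lem:ray}
Let $\cC\in\{\cA,\cB\}$ and $r=r_\cC$. Suppose $B_0>0$ is a constant and $B_t=B_{t-1}\{1+c_t\kappa g(Y_t)\}$, where $c_t\in[1,1/(1-r)]$ is a measurable function of $Y_1,\dots,Y_{t-1}$. Then every $B_t$ is nonnegative, and $B_n/B_0$ is the density of a law in $\cC$.
\end{lemma}

\begin{proof}
The action $(\epsmin,\sigmax,P^*,\text{swap})$ has density $1+\kappa g$. It suffices to find a second admissible action with density $1+c\kappa g$ for some $c\ge1/(1-r)$, having the same rates if $\cC=\cA$. Randomizing between the two then realizes any $c_t$.

For $\cB$, take $\varepsilon=1$, with $P^*$ for Gumbel-max and the uniform NTP for KGW. This gives $c=\theta_+/\theta_-$. For $\cA$ and Gumbel-max, keep $P^*$ and always substitute a token outside its support. By \eqref{eq:gumbel}, $c=\epsmin/\kappa$. For $\cA$ and KGW, use the uniform NTP with any replacement rule. By \eqref{eq:net} the green excess is at least $\kappa\psi(\gamma)$, so $c\ge\psi(\gamma)/\Delta$.
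\end{proof}

\paragraph{Proof of \cref{thm:width}.}
\emph{Reduction.} The width $\omega_n(\cC)$ is the supremum of those $\lambda\in[0,1]$ for which
\begin{equation}\label{eq:pair}
Q'=\lambda Q_0+(1-\lambda)Q\quad\text{for some }Q,Q'\in\cC .
\end{equation}
Indeed, \eqref{eq:pair} puts both $1$ and $1-\lambda$ in $I_\cC(Q')$. Conversely, two decompositions with $\pi<\pi'$ give \eqref{eq:pair} with $\lambda=1-\pi/\pi'\ge\pi'-\pi$.

\emph{Lower bounds in (i) and (ii).} We may assume $r=r_\cC>0$. Let $\lambda=r(1-\theta_-)^{n-1}$ and $B_t=L_t-\lambda$. Then $B_t=B_{t-1}\{1+c_t\kappa g(Y_t)\}$ with $c_t=L_{t-1}/(L_{t-1}-\lambda)$. Because $L_{t-1}\ge(1-\theta_-)^{n-1}=\lambda/r$, we have $c_t\in[1,1/(1-r)]$. By \cref{lem:ray}, $(L-\lambda)/(1-\lambda)$ is the density of some $Q\in\cC$, and \eqref{eq:pair} holds with $Q'=\bar Q$.

In (ii) the same $Q$ can be produced without reading the key. Use $P^*$ and the rates $(\epsmin,\sigmax)$. Given $\theta\in[\kappa,\epsmin]$, let swaps have total probability $\epsmin-\theta$, send the other substitutions outside the support, and privately flag a retained position with probability $\theta/\epsmin$. A position is flagged with probability $\theta$ and then has law $F^*$. Unflagged retentions and swaps are equally likely, so an unflagged position has law $F_0$. Taking $\theta=\kappa$ throughout gives $\bar Q$. To obtain $Q$, remove mass $\lambda$ from the pattern with no flags and renormalize. This amounts to using $\theta=\kappa(1-\kappa)^{t-1}/\{(1-\kappa)^{t-1}-\lambda\}\le\epsmin$ at position $t$ if no flag has yet appeared, and $\theta=\kappa$ otherwise.

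\emph{Upper bounds in (i) and (ii).} For $\vartheta>0$, let $J=\Pi_{n-1}\{1-(1-\phi_n)/\vartheta\}$. Then $\E_0J=1$, so \eqref{eq:pair} implies
\begin{equation}\label{eq:dual}
\lambda=\E_{Q'}J-(1-\lambda)\E_QJ .
\end{equation}
Let $o(1)$ denote terms that vanish as $\E\mathcal E\to0$ under both mechanisms. By \cref{lem:tail}, each mechanism satisfies $\E J=\E[\Pi_{n-1}(1-\theta_n/\vartheta)]+o(1)$.

For $\cB$, take $\vartheta=\theta_+$. Then $1-\theta_n/\vartheta\in[0,r_\cB]$, and \eqref{eq:tail} gives $-o(1)\le\E J\le r_\cB(1-\theta_-)^{n-1}+o(1)$. With \eqref{eq:dual} this proves (i).

For (ii), take $\vartheta=\epsmin$ and condition on $\cH_0$, which fixes $s=\varepsilon-\epsmin\ge0$. By \eqref{eq:theta}, $\theta_t\in[\kappa+s,\epsmin+s]$, so $1-\theta_n/\vartheta\in[-s/\epsmin,\ \sigmax/\epsmin]$. Using \eqref{eq:tail} and averaging over $\cH_0$,
\[
-\max_{0\le s\le1-\kappa}\frac{s(1-\kappa-s)^{n-1}}{\epsmin}-o(1)\ \le\ \E J\ \le\ \frac{\sigmax}{\epsmin}(1-\kappa)^{n-1}+o(1).
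\]
The maximum occurs at $s=(1-\kappa)/n$ and is at most $(1-\kappa)^{n-1}/(n\epsmin)$. Now \eqref{eq:dual} gives the claim.

\emph{Part (iii).} Let $C=C_n(\frac{1+\epsmin}{1-\epsmin})>1$ and $p(x)=C_n(\frac{1+\epsmin-2x}{1-\epsmin})/C$. Then $p(0)=1$ and $|p|\le1/C$ on $[\epsmin,1]$. If \eqref{eq:pair} holds with retention laws $\Lambda$ and $\Lambda'$, the equality of moments in \cref{thm:moments} gives $\int p\,d\Lambda'=\lambda+(1-\lambda)\int p\,d\Lambda$. Hence $1/C\ge\lambda-(1-\lambda)/C$, that is, $\lambda\le2/(1+C)$.

For the converse, let $\epsmin=z_0<\dots<z_n=1$ be the extremal points of $p$, so that $p(z_j)=(-1)^j/C$. By Lagrange interpolation, every polynomial $f$ of degree at most $n$ satisfies
\[
f(0)=\sum_jl_jf(z_j),\qquad l_j=\prod_{i\ne j}\frac{z_i}{z_i-z_j},
\]
and $l_j$ has sign $(-1)^j$. Taking $f=1$ and $f=p$ gives $\sum_jl_j=1$ and $\sum_j|l_j|=C$. The weights $|l_j|$ therefore total $(C+1)/2$ over even $j$ and $(C-1)/2$ over odd $j$. Normalize these two groups to probability measures $\Lambda'$ and $\Lambda$. With $\lambda=2/(1+C)$,
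\[
\int f\,d\Lambda'=\lambda f(0)+(1-\lambda)\int f\,d\Lambda .
\]
Apply this to $f(\varepsilon)=\prod_t\{1+\varepsilon g(y_t)\}$, the pivot density at retention $\varepsilon$ when every NTP is $P^*$. This gives \eqref{eq:pair}. \qed

\paragraph{Proof of \cref{thm:lower}.}
We may assume $r=r_\cC>0$. We will construct $\lambda\in[ru/2,1)$ and a process as in \cref{lem:ray} with $B_0=1-\lambda$, such that $X=L-B_n$ satisfies
\begin{equation}\label{eq:chi}
\E_0\frac{(X-\lambda)^2}{1+L}\le u^2H(u)\,\Xi .
\end{equation}

\emph{Why this suffices.} The corpus law $M_1$ with density $(1+L)/2$ has prevalence $\frac12$ and alternative $\bar Q$. The law $M_2$ with density $(1+\lambda+B_n)/2$ has prevalence $(1-\lambda)/2$ and an alternative in $\cC$. Their divergence $\chi^2=\chi^2(M_2\|M_1)$ is half the left side of \eqref{eq:chi}, so $N\chi^2\le\frac12\log(2/\alpha)$. By the Cauchy--Schwarz inequality, the probability under $M_2^{\otimes N}$ that the interval misses $\frac12$ is at most
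\[
\{\alpha(1+\chi^2)^N\}^{1/2}\le(2\alpha)^{1/4}<0.67 .
\]
So under $M_2^{\otimes N}$ it contains both $\frac12$ and $(1-\lambda)/2$ with probability at least $0.23$. Its expected length is at least $0.23\,\lambda/2\ge ru/18$.

\emph{KGW with $H(u)>\frac12$.} Take $\lambda=ru/2$ and $B_t=(1-\lambda)L_t$. Then $X=\lambda L$, and the left side of \eqref{eq:chi} is at most $\lambda^2\E_0|L-1|\le2\lambda^2\le u^2H(u)$.

\emph{KGW with $H(u)\le\frac12$.} Take $X=r\min\{L,u\}$ and $\lambda=\E_0X\in[ru/2,ru]$. Then $\E_0(X-\lambda)^2\le\E_0(X-ru)^2\le u^2H(u)$, which gives \eqref{eq:chi}. It remains to check that the martingale $B_t=\E_0[L-X\mid Y_1,\dots,Y_t]$ has the required form.

Let $\Psi(x)=x-r\min\{x,u\}$ and $\Psi_t(x)=\E_0\Psi(xL_n/L_t)$, so that $B_t=\Psi_t(L_t)$. The function $\Psi$ is $1$-Lipschitz, $\Psi(x)\ge(1-r)x$, and $\Psi(x)/x$ is nondecreasing. Each $\Psi_t$ inherits these properties because $\E_0[L_n/L_t]=1$. Since $Y_t$ is binary and $B_t/B_{t-1}$ has conditional mean $1$, this ratio equals $1+c_t\kappa g(Y_t)$ for some function $c_t$ of the earlier pivots. With $x_j=L_{t-1}\{1+\kappa g(j)\}$ for $j=0,1$,
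\[
c_t=\frac{L_{t-1}}{B_{t-1}}\cdot\frac{\Psi_t(x_1)-\Psi_t(x_0)}{x_1-x_0}\le\frac1{1-r}.
\]
Monotonicity of $\Psi_t(x)/x$ gives $B_{t-1}=\gamma\Psi_t(x_1)+(1-\gamma)\Psi_t(x_0)\le L_{t-1}\Psi_t(x_1)/x_1$. So $1+c_t\kappa g(1)=\Psi_t(x_1)/B_{t-1}\ge1+\kappa g(1)$, and $c_t\ge1$.

\emph{Gumbel-max.} Take $\lambda=ru/2$. Let $T$ be the first $t$ with $L_t\le u/2$, or $n$ if there is none. Set $B_t=L_t-\lambda$ for $t\le T$ and $B_t=B_TL_t/L_T$ for $t>T$. For $t\le T$ we have $L_{t-1}>\lambda/r$, so $c_t=L_{t-1}/(L_{t-1}-\lambda)\in[1,1/(1-r)]$. For $t>T$ we have $c_t=1$. Thus \cref{lem:ray} applies, and in particular $L_T=B_T+\lambda\ge\lambda$.

Write $Z=L/L_T$, so that $X=\lambda Z$. On $\{T=n\}$ we have $X=\lambda$. Given the pivots up to $T$, the variable $Z$ has mean $1$ and second moment at most $\E_0L^2$. Since $1+L\ge\lambda(1+Z)$,
\[
\frac{(X-\lambda)^2}{1+L}\le\min\big\{\lambda^2(Z-1)^2,\ \lambda|Z-1|\big\}.
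\]
The conditional mean of the right side is at most $\min\{\lambda^2\E_0L^2,\,2\lambda\}\le u^2\Xi/2$. By Markov's inequality, $Z\le2$ with conditional probability at least $\frac12$, and on $\{T<n\}$ this forces $L\le u$. Hence $Q_0(T<n)\le2H(u)$, and \eqref{eq:chi} follows. \qed

\end{document}
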